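# How Many α-Vectors Does a Symmetric POMDP Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The automorphisms of a Partially Observable Markov Decision Process (POMDP) allow a planner to store one α-vector from each orbit. We ask how many orbits are needed to approximate the value function, in the worst case over all models with a given symmetry group on $n$ states and any number of actions and observations.

For the full symmetric group and a fixed small normalized error $\epsilon$, the answer is $(\log n)^{\Theta(1/\epsilon)}$. For every primitive group other than the symmetric and alternating groups, it is exponential in $n$. We determine exactly which families of transitive groups admit a polylogarithmic bound. Given the decomposition that characterizes them, planning at every belief takes time polynomial in the model, with an exponent independent of the horizon and the error. Finally, approximation to inverse-polynomial error at polynomial horizon is PSPACE-hard even with all $n!$ symmetries, a uniform initial belief, and a hidden state that never changes.

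*Key words:* POMDP, Symmetry, Point-Based Value Iteration, Permutation Group

## 1. Introduction

The value function of a POMDP is a maximum of linear functions, called α-vectors, on the simplex of beliefs. Even a coarse approximation can require exponentially many of them in the number $n$ of states. Planning is PSPACE-hard [21] and hard to approximate [16]. Point-Based Value Iteration (PBVI) [22] therefore works with a finite set of beliefs, and guarantees for such methods depend on how many points are needed to cover the relevant beliefs [12]. Other guarantees assume informative observations [11, 7].

Symmetry is a different source of savings. Doshi and Roy [8] consider *permutable* POMDPs, in which every permutation of the states is a symmetry, and show that sorted beliefs suffice. Kang and Kim [13] allow an arbitrary automorphism group. Their version of PBVI backs up one belief per orbit, and it selects beliefs using the least $\ell_1$ distance between orbits. Later work uses symmetry in reinforcement learning [20] and in models with interchangeable agents [14].

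Kang and Kim observe that the gain from symmetry is at most linear in the number of automorphisms. That number can be $n!$, however, which exceeds the number of beliefs needed to cover the whole simplex at fixed accuracy. Dividing by it then says nothing about what remains. We ask how many orbits of α-vectors are really needed, and how this depends on the group. To our knowledge, this quantity has not been studied.

We obtain three results.

- **Size.** Permutable POMDPs need $(\log n)^{\Theta(1/\epsilon)}$ orbits in the worst case, for fixed small $\epsilon$ (Theorem 2). A family of transitive groups has a polylogarithmic bound if and only if it is *cellular*: roughly, each state consists of one interchangeable object and a bounded amount of other information (Theorem 3). The theorem also covers groups with boundedly many orbits, each of bounded or polynomial size.
- **Algorithm.** Given a cellular decomposition, a fixed set of polylogarithmically many points gives a uniform guarantee at fixed horizon and error (Theorem 4). In contrast, a cover in the distance of [13] needs $n^{\Omega(1)}$ points for every group (Proposition 1).
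- **Hardness.** The running time cannot also be polynomial in the horizon and $1/\epsilon$ unless P = PSPACE. This holds already for finding a stationary target in one of $n$ identical boxes (Theorem 5).

The closest mathematical precedents concern other quantities. Birgé [2] determined the order of the $\ell_1$ metric entropy of monotone densities, which corresponds to polynomial-size covers of the sorted beliefs. We borrow his geometric scales and combine them with majorization [19]. Babai and Pyber [1] study groups with subexponentially many orbits on subsets. The term cellular comes from infinite structures [23], and related infinite groups are classified in [9].

## 2. Formal Models: POMDPs and Their Symmetries

This section fixes notation and defines the quantity that we study. Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$.

### 2.1. POMDPs

Let $M=\langle S,A,Z,T,O,R,b_0\rangle$ be a finite POMDP with $n=|S|$, rewards in $[0,1]$, discount $\gamma\in(0,1]$, and horizon $H$. Write $R_a=R(\cdot,a)$ and $M_{a,z}(s,s')=T(s,a,s')O(s',a,z)$. A policy tree with root action $a$, whose subtrees have α-vectors $\alpha_z$, has the α-vector
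$$R_a+\gamma\sum_z M_{a,z}\alpha_z .$$

A *point* is a nonnegative vector $x\in\mathbb R^S$ of total mass $|x|\le1$, and a *belief* is a point of mass one. The value $V_t(x)$ is the maximum of $\alpha\cdot x$ over the α-vectors of $t$-step trees.

### 2.2. Symmetries

An *automorphism* is a triple of permutations of $S$, $A$ and $Z$ that preserves $T$, $O$ and $R$ [13, Definition 1]. For $G\le\mathrm{Sym}(S)$, the model is *$G$-symmetric* if each $g\in G$ is the state permutation of an automorphism. The set of α-vectors of $t$-step trees is then $G$-invariant [13, Theorem 3]. A stored vector $\alpha$ thus represents the function
$$\langle\alpha,x\rangle_G=\max_{g\in G}\,(g\alpha)\cdot x,$$
which is also known as a max filter [3].

**Definition 1.** $K(G,\epsilon)$ is the least $K$ such that, for every $G$-symmetric POMDP and every $H$, there are $\beta_1,\dots,\beta_K\in\mathbb R^S$ with
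$$\Big|V_H(b)-\max_i\langle\beta_i,b\rangle_G\Big|\le\epsilon\sum_{t=0}^{H-1}\gamma^t\qquad\text{for all beliefs }b.$$

Our lower bounds hold for arbitrary vectors $\beta_i$. Our upper bounds use α-vectors of actual policies.

**Definition 2.** The group $G$ is *$c$-cellular* if there is a decomposition
$$S=\bigsqcup_j\,(Q_j\times[m_j]),\qquad \sum_j|Q_j|\le c,$$
such that, for each $j$, $G$ contains $\mathrm{Alt}(m_j)$ acting on the second coordinate of the $j$-th part and fixing all other states. We call the parts *families* and the sets $Q_j\times\{i\}$ *objects*.

The group of a permutable POMDP is 1-cellular. If a dialogue state consists of one of $m$ interchangeable user goals and one of $c$ phases, the group is $c$-cellular.

## 3. Properties of Symmetric Value Functions

In this section, we identify the distance that controls symmetric value functions and construct small covers for it.

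### 3.1. A Distance Between Beliefs

Define the pseudometric
$$\rho_G(x,y)=\max_{\alpha\in[0,1]^S}\big|\langle\alpha,x\rangle_G-\langle\alpha,y\rangle_G\big|.$$
If $F$ is the maximum of a finite $G$-invariant set of linear functions with coefficients in $[0,h]$, then
$$|F(x)-F(y)|\le h\,\rho_G(x,y).\tag{1}$$

The distance used in [13] is $\|b-b'\|_1^G=\min_g\|b-gb'\|_1$, which is at least $\rho_G(b,b')$. The following discrete version of the lower bound in [2] shows that it never admits polylogarithmic covers. Write $u_k$ for the uniform distribution on $[k]$, and identify $S$ with $[n]$ when convenient.

**Proposition 1.** *For every $G$, a set that comes within $1/10$ of every belief in $\|\cdot\|_1^G$ has $n^{\Omega(1)}$ elements.*

*Proof.* Let $L=\lfloor\frac12\log_{17}n\rfloor$. For $x\in\{0,1\}^L$, let $b_x$ be the average of the $L$ distributions $u_k$ with $k=17^{2j-x_j}$, $j\in[L]$.

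The overlap $\sum_s\min(p(s),q(s))$ is subadditive in each argument. For $u_k$ and a permuted $u_{k'}$, it is at most $\min(k,k')/\max(k,k')$. If $x$ and $y$ differ in at least $L/4$ places, the overlap of $b_x$ and $gb_y$ is therefore at most
$$\tfrac34+2\sum_{i\ge1}17^{-i}=\tfrac78 .$$
Hence $\|b_x-b_y\|_1^G\ge1/4$. A greedy choice gives $2^{\Omega(L)}$ words that pairwise differ in this way. □

### 3.2. Small Covers for Cellular Groups

**Lemma 1.** *Let $G$ be $c$-cellular and $0<\epsilon<1$. There are a subgroup $G_0\le G$ and a set $B$ of points with the following properties.*

*(a) Every belief is within $\rho_{G_0}$-distance $\epsilon$ of $B$.*

*(b) $|B|\le(2+\log n)^{d}$, where $d$ depends only on $c$ and $\epsilon$. Given the decomposition, $B$ can be listed in time polynomial in $n$ and this bound.*

*(c) Given the decomposition, $\alpha\in[0,1]^S$ and a point $x$, one can find in polynomial time a $g\in G_0$ with $(g\alpha)\cdot x\ge\langle\alpha,x\rangle_{G_0}-\epsilon|x|$.*

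*For $G=\mathrm{Sym}(S)$, one can take $G_0=G$ and replace the bound in (b) by $(2+\log_{1+\epsilon}n)^{1/\epsilon}$.*

*Proof.* **Step 1: parity.** Split every family with $m_j<8/\epsilon$ into families of one object. The number of families remains bounded in terms of $c$ and $\epsilon$. Put $G_0=\prod_j\mathrm{Alt}(m_j)$ and $G_1=\prod_j\mathrm{Sym}(m_j)$.

A $g\in G_1$ maximizing $(g\alpha)\cdot x$ is found by solving one assignment problem per family. In each family where $g$ is odd, exchange the entries of $g\alpha$ on the two objects of least $x$-mass. This gives an element of $G_0$ and loses at most $\epsilon|x|/4$. Thus (c) holds, and
$$0\le\langle\alpha,x\rangle_{G_1}-\langle\alpha,x\rangle_{G_0}\le\epsilon/4 .$$
It follows that $\rho_{G_0}\le\rho_{G_1}+\epsilon/4$.

**Step 2: shapes.** For each $j$, fix a finite $\epsilon/4$-net in $\ell_1$ of the distributions on $Q_j$, and call its elements *shapes*. Given a belief $b$, replace its conditional distribution on each object by a nearest shape, keeping the mass of the object. Objects of mass zero receive any shape. The resulting belief $b'$ satisfies $\rho_{G_1}(b,b')\le\epsilon/4$.

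Objects with the same family and shape form a *class*. The number $\kappa$ of possible classes is bounded in terms of $c$ and $\epsilon$. Put $\delta=\epsilon/(2\kappa)$.

**Step 3: masses.** Let $w_1\ge\dots\ge w_h$ be the masses of the objects in one class, and let $w_{h+1}=0$. Since $w=\sum_i i(w_i-w_{i+1})u_i$, we can write
$$w=\int_0^{|w|}u_{q(t)}\,dt$$
with $q$ nondecreasing and $[h]$-valued. The sum of the first $k$ entries of $w$ is
$$L_w(k)=\int_0^{|w|}\min\{1,k/q(t)\}\,dt .$$

For $1\le l\le\lfloor|w|/\delta\rfloor$, round $q(l\delta)$ down to a number $k_l$ in the grid $\{\lceil(1+\delta)^i\rceil:i\ge0\}$. Then $k_l\le q(l\delta)\le(1+\delta)k_l$. Put $\hat w=\delta\sum_l u_{k_l}$.

The integrand in $L_w(k)$ is nonincreasing and lies in $[0,1]$. Replacing the integral by its Riemann sum at the points $l\delta$ lowers it by between $0$ and $\delta$. Rounding then raises the sum by between $0$ and $\delta$. Consequently,
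$$|L_w(k)-L_{\hat w}(k)|\le\delta\qquad\text{for all }k.\tag{2}$$

Obtain a point $x$ from $b'$ by replacing $w$ with $\hat w$ in every class. Let $W\le G_1$ be the group that permutes objects within classes.

Fix $\alpha\in[0,1]^S$ and a class. Average $\alpha$ over each object of the class, weighting by the common shape, and sort the results as $a_1\ge\dots\ge a_h$. Put $a_{h+1}=0$. By the rearrangement inequality, the class contributes
$$\sum_i a_iw_i=\sum_k(a_k-a_{k+1})L_w(k)$$
to $\langle\alpha,b'\rangle_W$. Its contribution to $\langle\alpha,x\rangle_W$ is the same expression with $\hat w$. By (2), they differ by at most $\delta$.

Since $\langle\alpha,\cdot\rangle_{G_1}=\max_{g\in G_1}\langle g\alpha,\cdot\rangle_W$, we obtain $\rho_{G_1}(b',x)\le\kappa\delta=\epsilon/2$.

**Step 4: counting.** Up to $G_1$, the point $x$ is determined by a list of at most $1/\delta$ grid numbers for each class. Let $B$ contain one point for every choice of lists that has mass at most one and uses at most $m_j$ objects of each family $j$. There are at most
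$$(2+\log_{1+\delta}n)^{\kappa/\delta}$$
choices to examine, which proves (b). Since $\rho_{G_1}$ is $G_1$-invariant in each argument, adding the three errors proves (a).

For $\mathrm{Sym}(S)$, Steps 1 and 2 introduce no error, and we take $\kappa=1$ and $\delta=\epsilon$. □

**Theorem 1.** *If $G$ is $c$-cellular, then $K(G,\epsilon)\le(2+\log n)^d$ for some $d$ depending only on $c$ and $\epsilon$.*

*Proof.* Normalize the α-vectors to lie in $[0,1]^S$, and let $V$ be the normalized value function. Apply Lemma 1 with $\epsilon/2$, and keep an optimal α-vector $\alpha_x$ for each $x\in B$. If $\rho_{G_0}(b,x)\le\epsilon/2$, then (1) gives
$$V(b)\ge\langle\alpha_x,b\rangle_G\ge\langle\alpha_x,x\rangle_G-\epsilon/2=V(x)-\epsilon/2\ge V(b)-\epsilon.\qquad\square$$

## 4. Lower Bounds and the Classification of Groups

We now show that the form of this bound is right, and that for transitive groups nothing but cellularity can produce it.

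### 4.1. Codes

**Definition 3.** An *$\eta$-code* for $G$ is a list of pairs $(\alpha_i,b_i)$, with $\alpha_i\in[0,1]^S$ and $b_i$ a belief, such that
$$\alpha_i\cdot b_i\ge\langle\alpha_j,b_i\rangle_G+\eta\qquad\text{whenever }i\ne j .$$

A code for $G$ is a code for each subgroup of $G$. A code for the action of $G$ on one orbit extends by zeros to a code for $G$.

**Lemma 2.** *If $G$ has an $\eta$-code of size $N$ and $\epsilon<\eta/4$, then $K(G,\epsilon)\ge N$.*

*Proof.* Take $H=1$, identity transitions, one observation, and one action for each reward vector $g\alpha_i$. This model is $G$-symmetric.

Suppose fewer than $N$ vectors suffice. Then a single vector $\beta$ has value at least $V_1-\epsilon$ at images $b_i'$ and $b_j'$ of $b_i$ and $b_j$, for some $i\ne j$. Let $b$ be the midpoint of these images, and let $v=(V_1(b_i)+V_1(b_j))/2$. Thus $\beta\cdot b\ge v-\epsilon$.

Every action falls short of $V_1$ by at least $\eta$ at one of $b_i',b_j'$. Hence $V_1(b)\le v-\eta/2$. This contradicts $\beta\cdot b\le V_1(b)+\epsilon$. □

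We use the following sets of words. For even $d$ and $L\ge1$, there is a set $\mathcal C(d,L)\subseteq[L]^d$ of size at least $(L/4)^{d/4}$ such that
$$\#\{j:y_j<x_j\}\ge d/4\qquad\text{for all distinct }x,y\in\mathcal C(d,L).\tag{3}$$
To construct it, greedily choose words of length $d/2$ at pairwise Hamming distance at least $d/4$. Each choice excludes at most $2^{d/2}L^{d/4}$ words. Then replace every letter $l$ by the pair $(l,L+1-l)$. For $d=2$, this gives $L$ words.

### 4.2. The Full Symmetric Group

**Lemma 3.** *Let $d$ be even and $L=\lfloor\frac1d\log_{8d}n\rfloor\ge1$. Then $\mathrm{Sym}(n)$ has a $\frac1{8d}$-code of size $|\mathcal C(d,L)|$, all of whose vectors are nonincreasing.*

*Proof.* For $x\in\mathcal C(d,L)$, put $k_j(x)=(8d)^{(j-1)L+x_j}\le n$, and define
$$\alpha_x=\frac1d\sum_{j=1}^d\mathbf 1_{[k_j(x)]},\qquad b_x=\frac1d\sum_{i=1}^d u_{k_i(x)} .$$
The terms with $j\ge i$ show that $\alpha_x\cdot b_x\ge(d+1)/(2d)$. For $y\ne x$ and any permutation $g$,
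$$(g\alpha_y)\cdot b_x\le\frac1{d^2}\sum_{i,j}\min\Big\{1,\frac{k_j(y)}{k_i(x)}\Big\}.$$
Every term with $j<i$ is at most $1/(8d)$. By (3), so are at least $d/4$ terms with $j=i$. The right side is therefore at most
$$\frac{d+1}{2d}-\frac1{4d}+\frac1{8d}.\qquad\square$$

**Theorem 2.** *Fix $0<\epsilon\le1/600$. For all sufficiently large $n$,*
$$(\log n)^{1/(200\epsilon)}\le K(\mathrm{Sym}(n),\epsilon)\le(\log n)^{3/\epsilon}.$$
*The lower bound holds for every group on $n$ states.*

*Proof.* The proof of Theorem 1 gives the upper bound $(2+\log_{1+\epsilon/2}n)^{2/\epsilon}$.

For the lower bound, let $d$ be the largest even integer below $1/(32\epsilon)$. Lemmas 2 and 3 give $K=\Omega_\epsilon((\log n)^{d/4})$, and
$$\frac d4\ge\frac1{128\epsilon}-\frac12>\frac1{200\epsilon}.\qquad\square$$

### 4.3. Two Obstructions

In Lemma 3, the exponent grows only as the gap of the code shrinks. A system of many large blocks lets it grow at a fixed gap.

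**Lemma 4.** *For every even $d$ there is a $C$ with the following property. If $G$ preserves a partition of $S$ into $m\ge C$ blocks of size $k\ge C$, then $G$ has a $\frac1{128}$-code of size $\Omega_d((\log n)^{d/4})$.*

*Proof.* Lemma 3, applied with words of length two, gives a $\frac1{16}$-code $(\alpha_i,b_i)$ for $\mathrm{Sym}(k)$ of size $N=\lfloor\frac18\log_2k\rfloor$. Call its pairs *patterns*. Since the vectors are sorted,
$$v_i:=\alpha_i\cdot b_i=\langle\alpha_i,b_i\rangle_{\mathrm{Sym}(k)},$$
and $v_i\ge3/4$. Choose $C$ so that $N\ge d$ and $m\ge2d$.

Each $x\in\mathcal C(d,L)$ assigns $d$ patterns to disjoint sets of blocks, as follows.

- If $m\ge\sqrt n$, take $L=\lfloor\log_2(m/d)\rfloor$. For $j\in[d]$, assign pattern $j$ to $2^{x_j}$ blocks.
- Otherwise $k\ge\sqrt n$, and we take $L=\lfloor N/d\rfloor$. For $j\in[d]$, assign pattern $(j-1)L+x_j$ to one block.

In both cases $L=\Omega_d(\log n)$. By (3), if $y\ne x$, then at least $d/4$ of the patterns of $x$ are used by $y$ on at most half as many blocks.

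Let $\alpha^x$ equal $\alpha_i$ on each block with pattern $i$, and zero elsewhere. Let $b^x$ give mass $1/d$ to each pattern $i$ of $x$, divided equally among its blocks and distributed as $b_i$ within each block.

Compare $(g\alpha^y)\cdot b^x$ with $\alpha^x\cdot b^x$ block by block. A block of $b^x$ with pattern $i$ earns at most $v_i$ per unit mass. It earns at most $v_i-1/16$ unless $g\alpha^y$ also has pattern $i$ there. The total loss is at least $\frac14\cdot\frac12\cdot\frac1{16}=\frac1{128}$. □

**Lemma 5.** *Suppose $G$ preserves a partition of $S$ into $m\ge2$ blocks, and induces the group $\bar G$ on the blocks. Then $G$ has a $\frac14$-code of size at least $e^{\lfloor m/2\rfloor/8}/|\bar G|$.*

*Proof.* Let $h=\lfloor m/2\rfloor$. By Hoeffding's inequality, a random set of $h$ blocks shares more than $3h/4$ blocks with a fixed such set with probability at most $e^{-h/8}$. We can therefore greedily choose the stated number of $h$-sets so that $|X\cap gY|\le3h/4$ for all distinct chosen $X,Y$ and all $g\in\bar G$.

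Let $\alpha_X$ be the indicator of the union of $X$, and let $b_X$ put mass $1/h$ on each block of $X$. Then $(g\alpha_Y)\cdot b_X=|X\cap gY|/h$. □

### 4.4. The Classification

Call $G$ *$r$-balanced* if it has at most $r$ orbits, each of size at most $r$ or at least $n^{1/r}$. Transitive groups are 1-balanced. We use three known facts.

- **(F1)** A primitive group of degree $k$ that does not contain $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$ [18].
- **(F2)** A subgroup of a finite product of nonabelian simple groups that projects onto every factor is a direct product of full diagonal subgroups, over a partition of the factors [24]. For $k\ge7$, every automorphism of $\mathrm{Alt}(k)$ is induced by $\mathrm{Sym}(k)$ [6].
- **(F3)** A primitive group containing a 3-cycle contains the alternating group [6].

**Theorem 3.** *Fix $r$, and let $\mathcal G$ be a family of $r$-balanced groups. Write $n$ for the degree of $G\in\mathcal G$. The following are equivalent.*

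1. *There is a $d$ with $K(G,1/600)\le(2+\log n)^d$ for all $G\in\mathcal G$.*
2. *For every $\epsilon>0$, there is a $d$ with $K(G,\epsilon)\le(2+\log n)^d$ for all $G\in\mathcal G$.*
3. *There is a $c$ such that all $G\in\mathcal G$ are $c$-cellular.*

*Proof.* Theorem 1 shows that 3 implies 2, and 2 clearly implies 1. Assume 1. By Lemma 2, every $\frac1{128}$-code for $G$ has size at most $(2+\log n)^d$.

All constants below depend only on $d$ and $r$. Every group is $n$-cellular, so we may assume that $n$ is large. Call an orbit *long* if it has at least $n^{1/r}$ states.

**Step 1: alternating groups on blocks.** Apply Lemma 4 with $4d+4$ in place of $d$. It gives a constant $C\ge2$ such that no long orbit $\Omega$ has a block system with at least $C$ blocks of size at least $C$.

In a maximal chain of block systems of $\Omega$, take the coarsest system whose blocks have size less than $C$, and the next coarser system. Call their blocks *small* and *large*, respectively. There are fewer than $C$ large blocks. By maximality, the stabilizer of a large block acts primitively on the $k\ge|\Omega|/C^2$ small blocks inside it.

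This primitive group contains $\mathrm{Alt}(k)$. Otherwise, by (F1), the group induced on all small blocks of $\Omega$ would have order at most $C!\,(50k^{\sqrt k})^C$. Lemma 5 would then give a code of size $e^{\Omega(k)}$, which is too large.

**Step 2: cells.** Let $N$ be the subgroup that fixes each large block setwise and each state outside the long orbits. It is normal and has bounded index. On the $k$ small blocks of any large block, it therefore induces a group containing $\mathrm{Alt}(k)$. Its commutator subgroup $N'$ induces exactly $\mathrm{Alt}(k)$.

By (F2), we can divide the large blocks into *bundles*, and number the small blocks within each large block, so that two things hold. The group $N'$ permutes the numbers identically within a bundle, and it induces the full direct product of the alternating groups over the bundles.

The union of the small blocks with a given number in a given bundle is a *cell*. There are at most $rC$ bundles, and each cell has at most $rC^2$ states.

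**Step 3: cycles that move nothing else.** Fix a prime $p>rC^2$. Given $p$ cells of one bundle, choose $g\in N'$ that permutes them cyclically and fixes all other cells setwise. Put $h=g^{(p-1)!}$.

The element $h$ still permutes the $p$ cells cyclically. Any permutation of a single cell has order dividing $(p-1)!$. Hence $h$ fixes every state outside the $p$ cells, and $h^p=(g^p)^{(p-1)!}=1$.

**Step 4: coordinates.** In one bundle, choose such elements for the windows of cells
$$\{1,\dots,p\},\quad\{p,\dots,2p-1\},\quad\dots$$
until fewer than $p$ cells remain. Let $m$ be the number of cells covered.

Label the states of the first cell bijectively by a set $Q$, and transport the labels along the chosen elements. This is consistent, since each element has order $p$ and each new window contains exactly one previously labeled cell. The covered states now form $Q\times[m]$, and the chosen elements act only on the second coordinate.

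The group they generate on $[m]$ is transitive. It is also primitive. Indeed, a $p$-cycle cannot move a block of size at least two in a block system, since it would then move at least $2p$ points. The commutator of the elements for two consecutive windows is a 3-cycle. By (F3), the group contains $\mathrm{Alt}(m)$.

Do this in every bundle. Only boundedly many states remain, and we put them in one family with a single object. This is a $c$-cellular decomposition for a constant $c$. □

For two natural kinds of group, there is nothing between the polylogarithmic and exponential regimes.

**Corollary 1.** *Fix $0<\epsilon\le1/20$.*

*(a) If $G$ is primitive, then $K(G,\epsilon)$ is polylogarithmic when $G\ge\mathrm{Alt}(n)$, and is $2^{\Omega(n)}$ otherwise.*

*(b) Let $G=\mathrm{Sym}(m)$ act on a bounded number of orbits, each a copy of the tuples of some fixed length of distinct elements of $[m]$. Then $K(G,\epsilon)$ is polylogarithmic if all lengths are at most one, and is $2^{\Omega(n)}$ otherwise.*

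*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, apply Lemma 5 to the singletons of a largest orbit, and then Lemma 2. That orbit has $\Omega(n)$ states, and $|G|=2^{o(n)}$. The latter follows from (F1) in case (a), and from $n\ge m(m-1)$ in case (b). □

In a ticketing dialogue of the kind considered in [13], symmetry among the cities thus guarantees a polylogarithmic representation if a state names one city. It gives no subexponential guarantee if a state names both an origin and a destination.

## 5. Exploiting Cellular Symmetries in PBVI

The set $B$ of Lemma 1 does not depend on $T$, $O$ or $R$, so it can be fixed before planning begins. Table 1 uses it in a version of the symmetric backup of [13]. Symmetric images are never enumerated. They are found when needed by Lemma 1(c), which for permutable models is the sorting step of [8].

> **Require:** a cellular decomposition, horizon $H$, and error $\epsilon$.
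>
> 1. Obtain $G_0$ and $B$ from Lemma 1 with accuracy $\epsilon'=\epsilon/(4H^2)$. Set $\Gamma_0=\{0\}$.
> 2. For $t=1,\dots,H$, start with $\Gamma_t=\emptyset$, and for each $x\in B$:
>    - For every $a,z$, align each vector of $\Gamma_{t-1}$ with $xM_{a,z}$ using Lemma 1(c). Let $\beta_{a,z}$ be the best aligned vector.
>    - Among the vectors $R_a+\gamma\sum_zM_{a,z}\beta_{a,z}$, add the best one at $x$ to $\Gamma_t$.
> 3. Return $\Gamma_H$.

*Table 1: PBVI for cellular symmetries.*

**Theorem 4.** *Let $M$ be a rational $G$-symmetric POMDP of description length $|M|$, given with a $c$-cellular decomposition of $G$, and let $0<\epsilon<1$. The algorithm runs in time $f(c,H,\epsilon)\,|M|^{O(1)}$, with an absolute exponent. From its output, $V_H(b)$ can be evaluated within $\epsilon$ at any belief $b$ using $|B|$ alignments. For permutable models, one can take $f=2^{O(k\log k)}$ with $k=\lceil4H^2/\epsilon\rceil$.*

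*Proof.* Put $\hat V_t=\max_{\alpha\in\Gamma_t}\langle\alpha,\cdot\rangle_{G_0}$. Every stored vector belongs to a policy tree, so it lies in $[0,H]^S$ and $\hat V_t\le V_t$. Let $e_t$ be the largest value of $V_t-\hat V_t$ on beliefs.

The masses of the points $xM_{a,z}$ sum over $z$ to $|x|\le1$. By homogeneity and Lemma 1(c),
$$\hat V_t(x)\ge V_t(x)-e_{t-1}-\epsilon'H\qquad(x\in B).$$
Applying (1) to both $V_t$ and $\hat V_t$ gives $e_t\le e_{t-1}+3\epsilon'H$. Hence $e_H\le3\epsilon/4$. Aligning $\Gamma_H$ with $b$ loses at most a further $\epsilon'H\le\epsilon/4$.

The algorithm performs at most $H|A||Z||B|^2$ alignments. For fixed $c$ and $\epsilon$, all numbers have length polynomial in $H$ and $|M|$. The inequality $y^d\le d!\,e^y$ gives
$$(2+\log n)^d\le e^2d!\,n,$$
which proves the time bound. In the permutable case, the same inequality gives $|B|\le2^{O(k\log k)}n$. □

Without symmetry, no such algorithm exists under the Gap Exponential Time Hypothesis. That hypothesis excludes an $f(k)\cdot\mathrm{poly}$ algorithm distinguishing set systems in which $k$ sets cover all elements from those in which no $k$ sets cover two thirds [17]. To express this as a POMDP with $H=k$, let the initial state be a uniformly random element and the actions be the sets. A set containing the state pays one and moves it to an absorbing state with no reward.

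## 6. Computational Complexity of Permutable POMDPs

It remains to ask whether full symmetry can also make the dependence on $H$ and $1/\epsilon$ polynomial. We prove hardness for a very restricted class of permutable models.

### 6.1. Search Problems

A *search problem* has $n$ boxes and a stationary, uniformly distributed target. An action selects a box and an item from a menu common to all boxes. Its observation distribution and its cost depend only on the item and on whether the target is in the selected box. Every permutation of the boxes is thus an automorphism that preserves $b_0$. Certain search problems with a single symmetric sensor have simple optimal policies [4].

The difficulty in proving hardness is that boxes cannot be given roles, since every action can be applied to every box. We store the roles in the posterior, and choose costs that penalize any use of an action at the wrong posterior.

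A *test* consists of a distribution $p$, observed if the target is in the box, a distribution $q$, observed otherwise, and a *design prior* $\pi\in(0,1)$. Put $o_x=xp+(1-x)q$. The test costs $\mathrm{KL}(p\|o_\pi)$ if the target is in the box, and $\mathrm{KL}(q\|o_\pi)$ otherwise. Such costs appear in source-channel matching [10], and the following standard identity is closely related to the mismatch cost of thermodynamics [15].

**Lemma 6.** *If a test is applied to a box of posterior probability $x$, its expected cost is the expected decrease in the entropy of the belief, plus the penalty $\mathrm{KL}(o_x\|o_\pi)$.*

*Proof.* The expected decrease is the mutual information between target and observation, which is
$$x\,\mathrm{KL}(p\|o_x)+(1-x)\,\mathrm{KL}(q\|o_x).$$
Subtracting it from the expected cost leaves $\sum_z o_x(z)\log(o_x(z)/o_\pi(z))$. □

### 6.2. Encoding of a Stochastic Formula

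Consider a CNF formula with $v\ge1$ variables and $m\ge1$ clauses. The variables are set in order, some by a player who sees the earlier values and the others by fair coins. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability one from those where the best probability is at most $1/2$. This follows from Shamir's public-coin protocol [25], by writing the verifier's final check in CNF with extra player variables; see also [5].

Number the literals of variable $j$ as $2j-1$ and $2j$, and put
$$P=4v+1,\qquad U=(v+m)P,\qquad n=U+1,\qquad D=n^2 .$$
Note that $n\ge11$. The observations are $0$, $1$ and *hit*, and every test has $q=(\frac12,\frac12,0)$.

The intended beliefs give box $i$ the weight $D-d_i$. We call $d_i$ its *deficit* and $u=\sum_i d_i$ the *counter*. Initially all deficits are zero. The *instruction* $(u,\ d\to d',d'')$ is the test with
$$\pi=\frac{D-d}{nD-u},\qquad p(0)=\frac{D-d'}{2(D-d)},\qquad p(1)=\frac{D-d''}{2(D-d)},$$
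and the remaining probability on *hit*.

An instruction is *properly applied* if the counter is $u$ and the chosen box has deficit $d$. By Bayes' rule, observation $0$ or $1$ then changes that deficit to $d'$ or $d''$. A hit reveals the target.

The menu consists of the following items.

- **Variables.** For a random variable $j$, include $((j-1)P,\ 0\to2j-1,2j)$. For a player variable $j$, include $((j-1)P,\ 0\to\ell,\ell)$ for both of its literals $\ell$.
- **Padding.** For each literal $\ell$ of variable $j$, include $((j-1)P+\ell,\ 0\to P-\ell,P-\ell)$.
- **Clauses.** For clause $k$, put $u=(v+k-1)P$. Include $(u,\ d\to d+P,d+P)$ for every $0\le d\le u$ whose residue modulo $P$ is a literal of the clause.
- **Exit.** Include $(U,\ 0\to D,D)$.
- **Cleanup.** Include tests with $p(\textit{hit})=1$ and design priors $(D-d)/(jD-u)$, for $2\le j<n$ and $0\le d\le u\le U$.
- **Submit.** This item is not a test. Its observation has distribution $q$ in every state. It costs zero if the target is in the box and one otherwise.

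**Lemma 7.** *Every test has costs in $[n^{-7},n]$. At a belief with nonnegative integer deficits and counter at most $U$, any use of a test other than a properly applied instruction has penalty at least $2n^{-16}$.*

*Proof.* Every test has $p(\textit{hit})\ge n^{-2}$ and $1/(2n)\le\pi\le2/3$. Its two costs are at most $\log(1/\pi)$ and $\log(1/(1-\pi))$. By Pinsker's inequality, they are at least $2((1-\pi)n^{-2})^2$ and $2(\pi n^{-2})^2$. This proves the first claim.

For distinct pairs $(u,d)$ and $(u',d')$ in $\{0,\dots,U\}^2$,
$$(D-d)(nD-u')-(D-d')(nD-u)=D\big(u-u'+n(d'-d)\big)+du'-d'u .$$
The integer multiplying $D$ is nonzero because $U<n$, and $|du'-d'u|\le U^2<D$. Thus distinct pairs give distinct posteriors.

Every cleanup prior is at least $(D-U)/((n-1)D)$. Since $D>(n+1)U$, this exceeds $D/(nD-U)$, which bounds all the posteriors under consideration.

In the situation of the lemma we therefore have $x\ne\pi$. Both are fractions with denominator at most $n^3$, so $|x-\pi|\ge n^{-6}$. The probabilities of a hit under $o_x$ and $o_\pi$ differ by at least $n^{-8}$, and Pinsker's inequality finishes the proof. □

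### 6.3. Hardness of Approximation

**Theorem 5.** *It is PSPACE-hard to approximate $V_H(b_0)$ within $n^{-20}$ for search problems with $n$ boxes, three observations, rewards in $[0,1]$, and $\gamma=1$. This holds with the horizon, the menu size, and all numerators and denominators bounded by a polynomial in $n$.*

*Proof.* Use the construction above with $H=n^{46}$, and fix a deterministic policy. Let $J$ be its expected total cost and $E$ the expected entropy of its final belief. Submissions give no information and have nonnegative cost, so Lemma 6 gives
$$J\ge\log n-E+\mathbb E[\text{sum of penalties}],\tag{4}$$
with equality if no submission is wrong.

Call a history *faithful* if it contains no hit and all its tests are properly applied instructions other than the exit. Along a faithful history, the counter forces the variables to be set in order, each followed by its padding, and then the clauses to be checked in order.

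Padding deficits lie in $\{2v+1,\dots,4v\}$, and clause instructions preserve residues modulo $P$. The literals that occur as residues are therefore exactly the chosen ones. Hence the counter can reach $U$ precisely when the chosen assignment satisfies the formula.

**Winning probability one.** Follow a winning strategy and then apply the exit instruction. There are enough unused boxes, since $n\ge2v+1$. If there is no hit, the exit eliminates one box. Test the remaining boxes one at a time, each with the cleanup test matching its posterior. As soon as the target is known, at any stage, submit it at every remaining step.

All penalties vanish, no submission is wrong, and $E=0$. Thus $J=\log n$.

**Winning probability at most one half.** We show that every policy has $J\ge\log n+n^{-17}$. We may assume $J\le n$.

First we bound $E$. Let $e_t=\mathbb E[1-\max_i b_t(i)]$, which is nonincreasing in $t$ because beliefs form a martingale. By Lemma 7 and the cost of submitting, the action taken at $b_t$ has expected cost at least $n^{-7}e_t$. Therefore $e_H\le n^8/H=n^{-38}$. Fano's inequality gives
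$$E\le2\sqrt{e_H}+e_H\log n\le n^{-18}.$$

Now run the policy under the reference law in which every observation is drawn from $q$. The maximal faithful prefix of the run ends in one of three ways:

1. The exit instruction is about to be properly applied.
2. A test is about to be used that is not a properly applied instruction.
3. The horizon is reached.

Under the reference law, the random variables of the formula are set by fresh fair coins. The first ending therefore has probability at most $1/2$.

Given that the target is in box $i$, a faithful history has $(D-d_i)/D$ times its reference probability. Averaging over $i$, its true probability is $1-u/(nD)\ge1/2$ times its reference probability. The second and third endings thus have total true probability at least $1/4$.

In the third ending, every posterior is at most $2/n$, so the final entropy is at least one. That ending has probability at most $E$. The second ending consequently has probability at least $1/4-E$. By (4) and Lemma 7,
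$$J\ge\log n-E+2n^{-16}\big(\tfrac14-E\big)\ge\log n+n^{-17}.$$

Finally, take the rewards to be $1-\text{cost}/n$, rounded to multiples of $n^{-66}$. Before rounding, the optimal value is at least $H-(\log n)/n$ in the first case, and at most $H-(\log n)/n-n^{-18}$ in the second. Rounding changes it by at most $n^{-20}$. An estimate within $n^{-20}$ distinguishes the cases. □

**Corollary 2.** *Unless P = PSPACE, the value of a permutable POMDP cannot be approximated within $\epsilon$ in time polynomial in $|M|$, $H$ and $1/\epsilon$. Under the Exponential Time Hypothesis, there is a $\theta>0$ for which time $2^{(H/\epsilon)^\theta}|M|^{O(1)}$ is also impossible.*

*Proof.* The first claim is immediate. For the second, apply the reduction to a 3-CNF formula with $v$ player variables and no random ones. Then $H/\epsilon=v^{O(1)}$, so a sufficiently small $\theta$ would decide satisfiability in time $2^{o(v)}$. □

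## 7. Conclusion

We have shown that, at fixed accuracy, full symmetry reduces the worst-case number of stored α-vectors from exponential to polylogarithmic in the number of states. Among transitive groups, and more generally balanced ones, the cellular families are exactly those with this effect. For permutable models, planning takes time exponential in a polynomial of $H/\epsilon$ and polynomial in the model. Under the Exponential Time Hypothesis, this form of dependence is necessary.

These results are asymptotic, and we have not evaluated the algorithm empirically. The lower bounds on $K(G,\epsilon)$ also allow very large action sets. It remains open which groups admit polylogarithmic representations when the numbers of actions and observations are polynomial in $n$.

## References

[1] Babai, L., Pyber, L., 1994. Permutation groups without exponentially many orbits on the power set. Journal of Combinatorial Theory, Series A 66.

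[2] Birgé, L., 1987. Estimating a density under order restrictions: Nonasymptotic minimax risk. Annals of Statistics 15.

[3] Cahill, J., Iverson, J. W., Mixon, D. G., Packer, D., 2022. Group-invariant max filtering. arXiv:2205.14039.

[4] Castañón, D. A., 1995. Optimal search strategies in dynamic hypothesis testing. IEEE Transactions on Systems, Man, and Cybernetics 25.

[5] Condon, A., Feigenbaum, J., Lund, C., Shor, P., 1997. Random debaters and the hardness of approximating stochastic functions. SIAM Journal on Computing 26.

[6] Dixon, J. D., Mortimer, B., 1996. Permutation Groups. Springer.

[7] Dobson, O., Jog, V., Shiu, C. H. M., 2026. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

[8] Doshi, F., Roy, N., 2008. The permutable POMDP: Fast solutions to POMDPs for preference elicitation. In: Proceedings of AAMAS.

[9] Falque, J., Thiéry, N. M., 2020. Classification of P-oligomorphic groups, conjectures of Cameron and Macpherson. Preprint.

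[10] Gastpar, M., Rimoldi, B., Vetterli, M., 2003. To code, or not to code: Lossy source-channel communication revisited. IEEE Transactions on Information Theory 49.

[11] Golowich, N., Moitra, A., Rohatgi, D., 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[12] Hsu, D., Lee, W. S., Rong, N., 2007. What makes some POMDP problems easy to approximate? In: Proceedings of NIPS.

[13] Kang, B. K., Kim, K.-E., 2012. Exploiting symmetries for single- and multi-agent partially observable stochastic domains. Artificial Intelligence 182–183.

[14] Karabulut, N. N., Braun, T., 2026. The curious case of exploding DecPOMDPs: Containing the fire through policy counting. arXiv:2608.17749.

[15] Kolchinsky, A., Wolpert, D. H., 2017. Dependence of dissipation on the initial distribution over states. Journal of Statistical Mechanics, 083202.

[16] Lusena, C., Goldsmith, J., Mundhenk, M., 2001. Nonapproximability results for partially observable Markov decision processes. Journal of Artificial Intelligence Research 14.

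[17] Manurangsi, P., 2020. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In: Proceedings of SODA.

[18] Maróti, A., 2002. On the orders of primitive groups. Journal of Algebra 258.

[19] Marshall, A. W., Olkin, I., Arnold, B. C., 2011. Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer.

[20] Nguyen, H., Baisero, A., Klee, D., Wang, D., Platt, R., Amato, C., 2023. Equivariant reinforcement learning under partial observability. In: Proceedings of CoRL. arXiv:2408.14336.

[21] Papadimitriou, C. H., Tsitsiklis, J. N., 1987. The complexity of Markov decision processes. Mathematics of Operations Research 12.

[22] Pineau, J., Gordon, G., Thrun, S., 2006. Anytime point-based approximations for large POMDPs. Journal of Artificial Intelligence Research 27.

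[23] Schmerl, J. H., 1990. Coinductive ℵ₀-categorical theories. Journal of Symbolic Logic 55.

[24] Scott, L. L., 1980. Representations in characteristic p. In: Proceedings of Symposia in Pure Mathematics 37.

[25] Shamir, A., 1992. IP = PSPACE. Journal of the ACM 39.
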